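# Nonlinear Recovery by Projections in Nonnegative Generative Models with Heavy-tailed Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a unit vector $\beta$ in the normalized range of a generator $G:\mathbb R^k\to\mathbb R^d$, from responses that depend on $\langle x,\beta\rangle$ through an unknown link. If the first Stein coefficient of the link is nonzero, one projection onto the range recovers $\beta$. If it vanishes, as in phase retrieval, existing methods for general $G$ need a stronger non-convex solver or an informative starting point.

We show that heavy-tailed measurements remove this need when $G$ has nonnegative outputs. We give an explicit i.i.d. design with unit variance that works for every fixed nontrivial link and every $n$-layer ReLU network of width at most $d$, with a ReLU output layer and arbitrary weights. A constant number of exact projections attains error $\varepsilon$, with probability $0.99$, from $O\big(kn\log(2d/\varepsilon)(\varepsilon^{-2}+\operatorname{polylog}d)\big)$ samples. The constants and the degree of the polylogarithm depend on the link. For a known regular density of tail index $\nu\ge2$, the polylogarithmic term is multiplied by $s^{\nu/2-1}$, where $s$ is a known bound on $\|\beta\|_1^2$.

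A statistical query lower bound matches this factor up to logarithms, in the worst case over links and generators. In the same model, for smooth even one-bit links and $d$ a large power of $k$, every design with bounded second moment matrix needs nearly $k^2$ samples on some generator with signed outputs. If the entries have a bounded moment of order above two, that generator can be taken nonnegative. The main tool for the upper bound is a Stein identity of fractional order.

## 1. Introduction

A generative prior describes a signal in $\mathbb R^d$ by $k\ll d$ latent variables, and allows recovery from a number of linear measurements that is nearly linear in $k$ (Bora et al., 2017). Wei, Yang and Wang (2019) extended this to non-Gaussian designs and an unknown link $f$, using two Stein identities. Their first-order estimator is a projection onto the range of $G$ and requires $\mathbb Ef'\neq0$. Their second-order estimator requires $\mathbb Ef''\neq0$ and solves a PCA problem constrained to the range. They asked whether this PCA problem can be solved efficiently, in particular for ReLU networks.

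Behind that question lies a more basic one: *given a way to project onto the range, can the signal be recovered at the statistical rate whatever the link?* For Gaussian designs, the known lower bounds for sparse signals indicate that it cannot. We show that the answer changes when the design has heavy tails and the generator is nonnegative.

- **Upper bound (Theorems 3.1 and 3.2).** Consider a known regular i.i.d. design of tail index $\nu$, a link of fixed signal strength, and any nonnegative signal set of metric entropy $H$. A constant number of projections and about $H(\varepsilon^{-2}+s^{\nu/2-1})$ samples suffice, where $\|\beta\|_1^2\le s$. The case $\nu=2$ is compatible with unit variance, and there the loss is polylogarithmic.
- **The exponent is sharp (Theorem 4.1).** For a suitable link, statistical query algorithms need about $ks^{\nu/2-1}$ samples. This holds for a two-layer ReLU generator whose projection takes linear time.
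- **Both ingredients are needed (Theorem 4.2).** Suppose we allow signed outputs, or require $2+c$ bounded moments. Then no design with bounded second moment matrix, however dependent its coordinates, avoids a nearly quadratic statistical query barrier for all generators.

The idea is to differentiate to an order $a$ slightly below one. The resulting identity produces a multiple of $(\beta_j^a)_j$, which is well correlated with $\beta$. The multiplier is analytic in $a$, so its zero at $a=1$ is isolated. Heavy tails keep the variance of the statistic small, and nonnegativity makes its large fluctuations harmless to the projection.

### 1.1. Related works

*Projection methods.* One-step projection estimators were analyzed by Plan, Vershynin and Yudovina (2017) and, for generative priors, by Wei et al. (2019) and Liu and Liu (2022). Yang, Balasubramanian and Liu (2017) used score functions for non-Gaussian structured recovery. These first-order methods need a nonzero first Stein coefficient.

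*Even links and PCA.* Projected power methods need an initial vector correlated with the signal (Liu et al., 2022a,b). Nonnegativity suggests the all-ones vector (Montanari and Richard, 2016), but its correlation $\|\beta\|_1/\sqrt d$ is constant only for dense outputs. Global guarantees are known for expansive networks with random weights (Hand et al., 2018; Cocola et al., 2020). Ours need no condition on the weights, but take the projection as given.

*Computational gaps and the design.* Statistical query lower bounds for Gaussian single index models appear in Wang et al. (2019), Damian et al. (2024) and Chen et al. (2025). Specially constructed measurements make sparse phase retrieval efficient (Li and Nakos, 2017). Cornacchia, Mikulincer and Mossel (2025) showed that a random mean of norm about $\sqrt d$ makes the first Hermite coefficient nonzero. Our design is centered and isotropic, but our second stage borrows their idea and simulates a short shift by reweighting. Fractional score functions occur in Toscani's (2016) work on stable laws.

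### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm. Scalar functions and powers act on vectors entrywise. $\mathcal N(\Omega,r)$ is the least size of an $r$-net of $\Omega$ contained in $\Omega$. The constants $C,c>0$ may change from line to line.

## 2. The model and a fractional Stein identity

We observe $m$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The response depends on $x$ only through $T=\langle x,\beta\rangle$. The *link* is the unknown conditional law of $y$ given $T$.

The signal lies in a known compact set $\Omega$ of unit vectors. For a generator, $\Omega$ is the closure of $\{G(\theta)/\|G(\theta)\|:G(\theta)\ne0\}$. A *projection* is the computation of
$$\Pi(z)\in\arg\min_{v\in\Omega}\|z-v\|=\arg\max_{v\in\Omega}\langle z,v\rangle .$$

Except in Theorem 4.2, the coordinates of $x$ are i.i.d. We write $p$ for their density, $S=-p'/p$ for the score and $P(x)=\prod_jp(x_j)$. For measurable $\phi:\mathbb R\to\{0,1\}$, put
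$$f_\phi(t)=\mathbb E[\phi(y)\mid T=t],\qquad g_\phi(u)=\mathbb Ef_\phi(T+u).$$
The first-order Stein identity reads $\mathbb E[\phi(y)S(x)]=g_\phi'(0)\beta$. For $0<a<1$ and $\sigma\in\{\pm1\}$, define
$$S_{a,\sigma}(t)=(1-a)\int_0^\infty\frac{p(t-\sigma r)-p(t)}{p(t)}\frac{dr}{r^{1+a}},\qquad
\lambda_{\phi,\sigma}(a)=(1-a)\int_0^\infty\frac{g_\phi(\sigma u)-g_\phi(0)}{u^{1+a}}\,du .$$

**Lemma 2.1 (Fractional Stein identity).** *If $p>0$ has a bounded score and $\beta\ge0$, then*
$$\mathbb E[\phi(y)S_{a,\sigma}(x)]=\lambda_{\phi,\sigma}(a)\,\beta^a .$$

*Proof.* Fubini's theorem applies because $\|p(\cdot-r)-p\|_{L^1}\le\min(2,\|S\|_\infty|r|)$. The $j$th coordinate of the left side is therefore
$$(1-a)\int_0^\infty\big(g_\phi(\sigma r\beta_j)-g_\phi(0)\big)r^{-1-a}\,dr.$$
This is zero if $\beta_j=0$. Otherwise substitute $u=r\beta_j$. ∎

## 3. Recovery by projections

### 3.1. Assumptions

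**Assumption 3.1 (Design).** The density $p$ is known, positive and $C^2$, with mean zero and variance one. For some $B\ge1$ and $\nu\ge2$,
$$|S|\le B,\qquad |S'|\le B,\qquad p(t)\ge\frac{1}{B(1+|t|)^{1+\nu}\log^2(e+|t|)} .$$

The standardized Student $t_\nu$ density qualifies for $\nu>2$. For $\nu=2$ we use the *critical density*, which is the unit-variance rescaling of
$$p(t)\propto(1+t^2)^{-3/2}\log^{-2}(e+t^2).$$
These designs have subgaussian score vectors, as Wei et al. (2019) require.

**Assumption 3.2 (Signal strength).** For a known $\Delta\in(0,1)$ and some unknown $\tau$, the function $\phi=\mathbf 1\{\cdot\le\tau\}$ satisfies
$$\max_{|u|\le1/\Delta}|g_\phi(u)-g_\phi(0)|\ge\Delta .$$

This says that shifting the index changes the law of the response. It asks for no smoothness of the link and no moments of $y$. Call a link *nontrivial* if, for some $\tau$, the function $t\mapsto\mathbb P(y\le\tau\mid T=t)$ is not almost everywhere constant.

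**Proposition 3.1.** *Let $p$ be a standardized Student density or the critical density. Every nontrivial link satisfies Assumption 3.2 with a $\Delta$ that depends on neither $d$ nor the unit vector $\beta$.*

### 3.2. The estimator

Let $s\ge\|\beta\|_1^2$ be given; $s=d$ is always admissible. The constants $K,C_0,C_1,M$ below depend only on $(B,\nu,\Delta)$ and are fixed in Section 5.1. Put $R=C_0\sqrt s\log^{2K}(es)$. Define the truncated fractional score
$$\psi_{a,\sigma}(t)=S_{a,\sigma}(t)\mathbf 1\{|t|\le R\}-\mathbb E\big[S_{a,\sigma}(x_1)\mathbf 1\{|x_1|\le R\}\big].$$
For $h\in\mathbb R^d$, define the tilted score $W_h$ by
$$\Lambda_h(x)=\frac{P(x-h)}{P(x)},\qquad w_h=\frac{M\Lambda_h}{M+\Lambda_h},\qquad W_h=w_hS-\nabla w_h .$$

**Stage I.** Divide the first half of the sample into $\lceil C_1\log(2/\delta)\rceil$ batches of size $m_1+1$. In each batch, set one response aside and call it $\tau$. For every
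$$\phi\in\{\mathbf 1\{\cdot\le\tau\},\ \mathbf 1\{\cdot>\tau\}\},\qquad\sigma\in\{\pm1\},\qquad a\in\Big\{1-\frac{i}{K\log R}:1\le i\le K\Big\},$$
let $z$ be the average of $-\phi(y)\psi_{a,\sigma}(x)$ over the other $m_1$ observations. Record the pair $(\phi,\Pi(z))$.

**Stage II.** For every recorded pair $(\phi,v)$, every multiple $t$ of $\Delta^2/(8B^2)$ with $|t|\le11/\Delta$, and both signs, let $z$ be the average of $\pm\phi(y)W_{tv}(x)$ over the second half of the sample. Choose the $z$ with the largest $\langle z,\Pi(z)\rangle$ and output $\hat\beta=\Pi(z)$.

### 3.3. Guarantees

**Theorem 3.1.** *Let $\Omega\subset[0,\infty)^d$ be a compact set of unit vectors, and let $\beta\in\Omega$ satisfy $\|\beta\|_1^2\le s$. Suppose Assumptions 3.1 and 3.2 hold. For $\varepsilon,\delta\in(0,1)$, put $H=\log(ed)+\log\mathcal N(\Omega,\varepsilon/\sqrt d)$. There is $C=C(B,\nu,\Delta)$ such that, if*
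$$m\ge C\Big(H\,s^{\nu/2-1}\log^C(es)\log\frac2\delta+\frac{H+\log(2/\delta)}{\varepsilon^2}\Big),\tag{1}$$
*then $\|\hat\beta-\beta\|\le\varepsilon$ with probability at least $1-\delta$.*

*The estimator uses at most $C\log(2/\delta)$ projections. The remaining work is $Cmd\log(2/\delta)$ arithmetic operations and evaluations of $p$, $p'$ and $\psi_{a,\sigma}$.*

**Theorem 3.2 (Generative models).** *Let $p$ be the critical density and fix a nontrivial link. Run the estimator with $s=d$ and with $\Delta$ from Proposition 3.1. For a constant $C$ depending only on the link, the conclusions of Theorem 3.1 hold for every $\beta\in\Omega$ once*
$$m\ge CH_G\big(\varepsilon^{-2}+\log^C(ed)\big)\log(2/\delta),$$
*in each of the following cases.*

1. *$G$ is any $n$-layer ReLU network of width at most $d$, with a ReLU output layer, and $H_G=kn\log(2d)+k\log(1/\varepsilon)$.*
2. *$G$ is an $L$-Lipschitz map from a ball of radius $r$ in $\mathbb R^k$ to the nonnegative unit vectors, and $H_G=k\log\big(ed(1+Lr)/\varepsilon\big)$.*

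Thus one design serves every link and every such generator. For $\varepsilon\le\log^{-C}(ed)$ we obtain the rate that Wei et al. (2019) proved for links with $\mathbb Ef'\ne0$, up to logarithmic terms in $H_G$. Constrained PCA is never used.

## 4. Computational lower bounds

We use the statistical query model of Feldman et al. (2017). For a query $q(x,y)\in[0,1]$ with mean $\mu$, the oracle $\mathrm{VSTAT}(m)$ returns a number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. The parameter $m$ plays the role of the sample size.

We call recovery *hard at $m$* if at least $k^{(\log k)/2}$ queries are needed by every algorithm that attains $\|\hat\beta-\beta\|\le1/2$ with probability $2/3$, for all $\beta\in\Omega$ and all valid oracles. The algorithm may know the generator, the design and the link. This number of queries is superpolynomial when $d$ is polynomial in $k$.

Both theorems use one-bit responses: $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=f(\langle x,\beta\rangle)$.

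**Theorem 4.1 (Sharpness of the exponent).** *Fix $\nu>2$ and $\alpha,B\ge1$. Let the coordinates of $x$ be i.i.d., with mean zero, variance one and $\mathbb P(|x_1|>t)\le Bt^{-\nu}$. There are $c,\Delta,k_0>0$, depending only on $(\nu,\alpha,B)$, with the following property.*

*Let $k\ge k_0$, let $s\le k^\alpha$ be a positive multiple of $k$, and let $d=k^2s$. There are a link satisfying Assumption 3.2 and a two-layer ReLU generator $\mathbb R^{2k}\to[0,\infty)^d$, with $s$-sparse outputs and a linear-time projection, for which recovery is hard at every*
$$m\le c\,k\,s^{\nu/2-1}/\log k .$$

Student designs satisfy the hypotheses of both Theorem 3.1 and Theorem 4.1. For this generator and constant $\varepsilon$ we have $H=O(k\log d)$, so the two bounds agree up to logarithms.

**Theorem 4.2 (A barrier for every design).** *Let $f$ be even and $C^3$, with $f$ and its first three derivatives bounded by $1/2$ in absolute value. Let $x$ be any random vector in $\mathbb R^d$ with $\mathbb Exx^\top\preceq I$. In each case below there is a generator $\mathbb R^{2k}\to\mathbb R^d$, with a polynomial-time projection, for which recovery is hard at every*
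$$m\le k^2/(48\log^2k).$$

1. *If $k$ exceeds an absolute constant and $d\ge k^6$, it can be a two-layer ReLU network followed by a linear isometry.*
2. *Suppose also that $\max_j\mathbb E|x_j|^\nu\le B$ for some $\nu>2$. If $k\ge k_0(\nu,B)$ and $d\ge k^{C(\nu)}$, it can be a two-layer ReLU network with nonnegative outputs.*

The generator is chosen after the design. This is the order needed to rule out an analogue of Theorem 3.2 with signed outputs or with more than two moments.

## 5. Proof of the main theorems

### 5.1. Proof of Theorem 3.1

Here and in Section 8, constants depend only on $(B,\nu,\Delta)$. The five lemmas below are proved in Section 8. Call a threshold $\tau$ *good* if $\phi=\mathbf 1\{\cdot\le\tau\}$ satisfies $\max_{|u|\le1/\Delta}|g_\phi(u)-g_\phi(0)|\ge\Delta/2$.

**Lemma 5.1 (Shifts).**

1. *For $q>0$, $\mathbb E\Lambda_h^q\le\exp(q^2B^2\|h\|^2/2)$. Also $\mathbb E|\Lambda_h-1|\le B\|h\|$.*
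2. *The derivative $g_\phi'(u)=\mathbb E[f_\phi(T+u)\langle S(x),\beta\rangle]$ is bounded by $B$ and is $2B^2$-Lipschitz.*
3. *A threshold distributed as $y$ is good with probability at least some $c_0>0$.*

**Lemma 5.2 (An informative order).** *There are $K\in\mathbb N$ and $\eta_0>0$ such that, for every good $\tau$, $\phi=\mathbf 1\{\cdot\le\tau\}$ and $0<\eta\le\eta_0$,*
$$\max_{\sigma=\pm1}\ \max_{1\le i\le K}|\lambda_{\phi,\sigma}(1-i\eta)|\ge\eta^K .$$

**Lemma 5.3 (Truncation).** *Let $R\ge e^4$ and $1-1/\log R\le a<1$. Then $\psi=\psi_{a,\sigma}$ satisfies $\psi\ge-C$ and $\mathbb E\psi(x_1)^2\le CR^{\nu-2}\log^3R$. Moreover,*
$$\big\|\mathbb E[\phi(y)\psi(x)]-\lambda_{\phi,\sigma}(a)\beta^a\big\|\le C\sqrt{\|\beta\|_1/R}.\tag{2}$$

**Lemma 5.4 (One-sided concentration).** *For fixed $(\phi,\sigma,a)$, let $z$ be the Stage I average and $\xi=z-\mathbb Ez$. Put $V=CR^{\nu-2}\log^3R\ge1$. Every unit vector $v$ satisfies $\mathbb E\langle\xi,v\rangle^2\le V/m_1$. If also $v\ge0$, then*
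$$\mathbb P(\langle\xi,v\rangle\ge t)\le\exp\big(-m_1t^2/(4V)\big)\qquad\text{for }0\le t\le1 .$$

**Lemma 5.5 (Tilted score).** *If $\|h\|\le11/\Delta$, then $\mathbb E[\phi(y)W_h(x)]=\gamma\beta$ with $|\gamma-g_\phi'(\langle h,\beta\rangle)|\le C/M$. For every unit $v$, the variable $\phi(y)\langle W_h(x),v\rangle$ has subgaussian norm at most $CM$.*

*Proof of Theorem 3.1.* Take $K$ from Lemma 5.2, and put $\eta=1/(K\log R)$ and $\lambda_*=\eta^K$. We have
$$\log R\le(\log C_0+2K+1)\log(es),\qquad\sqrt{\|\beta\|_1/R}\le C_0^{-1/2}\log^{-K}(es).$$
We can therefore fix $C_0$ so large that $R\ge e^4$, $\eta\le\eta_0$, $\sqrt{\|\beta\|_1/R}\le1/(4e)$, and the right side of (2) is at most $\lambda_*/8$. Fix $M$ so that the error $C/M$ in Lemma 5.5 is at most $\gamma_0:=\Delta^2/8$. Let $\Omega_0$ be a smallest $\varepsilon/\sqrt d$-net of $\Omega$.

**Step 1: Stage I finds a correlated vector.** Consider one batch and condition on its threshold being good. Replacing $\phi$ by $1-\phi$ changes the sign of $\lambda_{\phi,\sigma}$. By Lemmas 5.2 and 5.3, one of the triples $(\phi,\sigma,a)$ therefore has
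$$\|\mathbb Ez-\lambda\beta^a\|\le\lambda_*/8\quad\text{for some }\lambda\ge\lambda_*.$$

By (1), $m_1\ge CHV/\lambda_*^2$ with $C$ as large as we wish. Lemma 5.4, a union bound and Chebyshev's inequality show that, with probability at least $1/2$,
$$\max_{u\in\Omega_0}\langle\xi,u\rangle\le\frac{\lambda_*}{16},\qquad\frac{\|\xi\|}{\sqrt d}\le\frac{\lambda_*}{16},\qquad\langle\xi,\beta\rangle\ge-\frac{\lambda_*}8 .$$
The first two inequalities give $\sup_{u\in\Omega}\langle\xi,u\rangle\le\lambda_*/8$.

Let $v=\Pi(z)$. Since $\langle z,v\rangle\ge\langle z,\beta\rangle$ and $\langle\beta,\beta^a\rangle\ge\|\beta\|^2=1$, we get
$$\lambda\langle v,\beta^a\rangle\ge\lambda-4\cdot\lambda_*/8\ge\lambda/2 .$$
Separating the cases $\beta_j\ge1/R$ and $\beta_j<1/R$ shows that
$$\beta_j^a\le R^{1-a}\big(\beta_j+\sqrt{\beta_j/R}\big),$$
and $R^{1-a}\le e$. As $v\ge0$, it follows that $1/2\le e\big(\langle v,\beta\rangle+1/(4e)\big)$. Hence
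$$\langle v,\beta\rangle\ge1/(4e)\ge1/11.\tag{3}$$

The batches are independent, and each succeeds with probability at least $c_0/2$. For $C_1=2/c_0$, with probability at least $1-\delta/2$ some recorded pair has a good threshold and satisfies (3). We condition on such an outcome of the first half of the sample.

**Step 2: some Stage II vector has a large mean.** By Lemma 5.5, every Stage II vector has the form $z=\gamma\beta+\xi$ with $\mathbb E\xi=0$.

For the pair found in Step 1, the mean value theorem gives $|u_0|\le1/\Delta$ with $|g_\phi'(u_0)|\ge\Delta^2/2$. Round $u_0/\langle v,\beta\rangle$ toward zero to a grid point $t$, which is admissible by (3). Lemma 5.1 gives $|g_\phi'(t\langle v,\beta\rangle)|\ge\Delta^2/4$. So some Stage II vector has $\gamma\ge\gamma_0$.

**Step 3: the final projection.** Put $\omega=\gamma_0\varepsilon/12$. There are at most $C\log(2/\delta)$ Stage II vectors. By subgaussian concentration and (1), with probability at least $1-\delta/2$ they all satisfy $|\langle\xi,u\rangle|\le\omega\|u\|$ for every $u$ in
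$$(\Omega_0-\beta)\cup\{\beta,e_1,\dots,e_d\}.$$
In particular $\|\xi\|\le\omega\sqrt d$. Approximating by net points, we obtain for all $u\in\Omega$
$$|\langle\xi,u-\beta\rangle|\le\omega(\|u-\beta\|+2\varepsilon),\qquad|\langle\xi,u\rangle|\le5\omega .$$

Let $z=\gamma\beta+\xi$ be the selected vector. Comparison with the vector from Step 2 gives
$$\gamma\langle\beta,\hat\beta\rangle+5\omega\ge\langle z,\hat\beta\rangle\ge\gamma_0-\omega.$$
Since $\langle\beta,\hat\beta\rangle\in[0,1]$, this forces $\gamma\ge\gamma_0/2$. Finally, $\langle z,\hat\beta-\beta\rangle\ge0$ gives
$$\tfrac\gamma2\|\hat\beta-\beta\|^2\le\omega\big(\|\hat\beta-\beta\|+2\varepsilon\big).$$
If $\|\hat\beta-\beta\|>\varepsilon$, this yields $\|\hat\beta-\beta\|\le12\omega/\gamma_0=\varepsilon$, a contradiction. The counts of projections and operations follow from the definition of the estimator. ∎

### 5.2. Proof of Theorems 4.1 and 4.2

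**The generator.** Let $N=k^2$. For $\theta\in\mathbb R^2$ and $1\le j\le N$, put $a_j=\theta_2-j\theta_1$ and $a_j'=(j+1)\theta_1-\theta_2$. A two-layer ReLU network computes
$$\big((a_j)_+-(a_j-a_j')_+\big)_+=\big(\min(a_j,a_j')\big)_+ .$$
This is positive exactly when $\theta_1>0$ and $j<\theta_2/\theta_1<j+1$, and it takes every positive value. Taking $k$ copies gives $G_0:\mathbb R^{2k}\to\mathbb R^{kN}$. Its range consists of the nonnegative vectors with at most one nonzero entry in each of $k$ groups.

We use $G=AG_0$, where $A\in\mathbb R^{d\times kN}$ has orthonormal columns. To project $z$, keep the largest entry of $A^\top z$ in each group, take positive parts, normalize and apply $A$. If no entry is positive, return the column of $A$ corresponding to the largest entry.

Call $A$ a *block matrix* if its columns are normalized indicators of disjoint sets of a common size $b$. In that case $G$ only copies and rescales output neurons. It is then a nonnegative two-layer ReLU network with $kb$-sparse outputs.

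For a word $w\in[N]^k$, let $u_w$ have the entry $k^{-1/2}$ at position $w_i$ of each group $i$, and put $\beta_w=Au_w$. Then $\rho=\langle\beta_w,\beta_{w'}\rangle$ is the fraction of positions where $w$ and $w'$ agree.

Given a reference law $\mathbb P_0$ for $(x,y)$, let $L_w$ be the likelihood ratio of the model with signal $\beta_w$. Put
$$\chi(w,w')=\mathbb E_0(L_w-1)(L_{w'}-1),\qquad\ell=\lceil\log k\rceil .$$
The next three lemmas are proved in Section 9.

**Lemma 5.6.** *Suppose that $1/3\le L_w\le3$ for all $w$, and that $|\chi(w,w')|\le1/(6m)$ whenever $\rho<\ell/k$. For large $k$, recovery to error $1/2$ with probability $2/3$ needs at least $k^\ell/(48m)$ queries to $\mathrm{VSTAT}(m)$.*

**Lemma 5.7.** *Take the design of Theorem 4.1, a block matrix with $kb=s$, and an even integer $D>\nu$. There is $f$ with $|f|\le1/2$ such that, for all $w,w'$ and $u\in\mathbb R$,*
$$\mathbb Ef(\langle x,\beta_w\rangle+u)=\tfrac14\sin^D(u/D),\qquad0\le\mathbb Ef(\langle x,\beta_w\rangle)f(\langle x,\beta_{w'}\rangle)\le C\big(\rho^D+\rho s^{1-\nu/2}\big),$$
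*where $C=C(D,\nu,B)$.*

**Lemma 5.8.** *Let $\Xi_x(t,t')$ be measurable in $x$, and let its partial derivatives in $(t,t')$ of orders $0$ to $3$ be bounded by an absolute constant. Put $r_x=\|x\|/\sqrt d$. In either case of Theorem 4.2 there is $A$ with orthonormal columns such that, for all $w,w'$,*
$$\big|\mathbb E\,\Xi_x(\langle x,\beta_w\rangle,\langle x,\beta_{w'}\rangle)-\mathbb E\,\Xi_x(r_xZ,r_xZ')\big|\le k^{-2}.\tag{4}$$
*Here $Z,Z'$ are jointly Gaussian standard variables with correlation $\rho$, independent of $x$. In case 2, $A$ is a block matrix.*

*Proof of Theorem 4.1.* Take an even $D>\max\{\nu,\,1+\alpha(\nu/2-1)\}$ and the link from Lemma 5.7. Assumption 3.2 holds with $\tau=0$ and $\Delta=\frac18\sin^D(1/D)$, as the shift $u=1$ shows.

Under $\mathbb P_0$, let $y$ be a uniform sign independent of $x$. Then $L_w=1+yf(\langle x,\beta_w\rangle)$, and $\chi$ is the correlation bounded in Lemma 5.7. For $\rho<\ell/k$ and large $k$ we have $\rho^{D-1}\le s^{1-\nu/2}$, so $|\chi|\le C(\ell/k)s^{1-\nu/2}$. Lemma 5.6 now applies. Since $m$ is polynomial in $k$, its bound exceeds $k^{(\log k)/2}$ for large $k$. ∎

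*Proof of Theorem 4.2.* Under $\mathbb P_0$, keep the law of $x$ and let $\mathbb E_0[y\mid x]=f_0(x):=\mathbb E_Zf(r_xZ)$. Then
$$L_w=\frac{1+yf(\langle x,\beta_w\rangle)}{1+yf_0(x)}\in[1/3,3].$$
Summing over $y$ shows that $\chi(w,w')$ is the first expectation in (4), for
$$\Xi_x(t,t')=\frac{(f(t)-f_0(x))(f(t')-f_0(x))}{1-f_0(x)^2}.$$

For fixed $x$, the function $t\mapsto f(r_xt)-f_0(x)$ is even and has Gaussian mean zero. Its Hermite expansion therefore contains only even degrees of at least two, and its variance is at most $1/4$. So the second expectation in (4) lies in $[0,\rho^2]$.

With $A$ from Lemma 5.8, we get $|\chi|\le2\ell^2/k^2\le8\log^2k/k^2$ whenever $\rho<\ell/k$. Lemma 5.6 finishes the proof. ∎

## 6. Further discussion

**Remark 6.1 (What is assumed about computation).** We count exact projections and do not show how to compute them for arbitrary networks, where even inversion is NP-hard (Lei et al., 2019). Nor do we solve constrained PCA itself. We show that, under Assumption 3.1 and for nonnegative generators, recovery can do without it. The lower bounds concern statistical query algorithms only.

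**Remark 6.2 (Constants).** The integer $K$ comes from a compactness argument. The constants and the logarithmic exponent in (1) are therefore not explicit. It would be useful to bound them in terms of $\Delta$.

**Remark 6.3 (Heavy-tailed scores).** Wei et al. (2019) also asked about scores that are not subgaussian. The truncated fractional score has subgaussian norm that grows like a power of $R$ for our example designs, yet Lemma 5.4 handles every nonnegative $\Omega$. The freedom to use $\phi$ or $1-\phi$ lets us choose the sign of the signal while keeping all large summands of $z$ negative. Negative entries cannot attract a nonnegative maximizer.

## 7. Proof of the remaining results

### 7.1. Proof of Proposition 3.1

Both densities are completely monotone functions of $t^2$. For the critical density, this holds because $\log(e+r)$ is a positive Bernstein function, so that $\log^{-2}(e+r)$ is completely monotone. By Bernstein's theorem, $p$ is a mixture of centered Gaussians, and its characteristic function $\hat p$ is positive.

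Let $q$ be the density of $\langle x,\beta\rangle$, for any $d$ and any unit $\beta$. It has variance one, and Lemma 5.1(1) gives $\|q(\cdot-u)-q\|_{L^1}\le B|u|$. By the Kolmogorov–Riesz criterion, these densities form a precompact subset of $L^1$. Moreover,
$$\hat q(\omega)=\prod_j\hat p(\beta_j\omega)\ge e^{-C_\omega\omega^2},\qquad C_\omega=\sup_{0<|t|\le|\omega|}\frac{-\log\hat p(t)}{t^2}<\infty .$$

Fix $\tau$ such that $f_\phi$ is not almost everywhere constant, and suppose that no $\Delta$ works. Taking $\Delta\to0$ along a subsequence, we obtain a limit density $q$ such that $\hat q$ has no zeros and $\int f_\phi(t+u)q(t)\,dt$ equals a constant $c$ for all $u$. By Wiener's theorem (Lemma 10.4), $f_\phi=c$ almost everywhere. This is a contradiction. ∎

### 7.2. Proof of Theorem 3.2

By Theorem 3.1 with $\nu=2$, it suffices to show $H\le CH_G$.

In case 1 we use the region count of Bora et al. (2017) and Wei et al. (2019). Each layer divides every region of affinity into at most $\sum_{i\le k}\binom di\le(2d)^k$ regions. So $\Omega$ lies in at most $(2d)^{kn}$ linear subspaces of dimension at most $k+1$. A volume bound gives
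$$\mathcal N(\Omega,t)\le(2d)^{kn}(1+2/t)^{k+1}.$$

In case 2, the image of a $t/L$-net of the ball gives $\mathcal N(\Omega,t)\le(1+2Lr/t)^k$. Take $t=\varepsilon/\sqrt d$ in both cases. ∎

## 8. Proof of the technical lemmas of Section 5.1

### 8.1. Proof of Lemma 5.1

(1) The variable $\log\Lambda_h$ is a sum of independent terms. The $j$th term is bounded by $B|h_j|$, and its mean is nonpositive by Jensen's inequality. Hoeffding's lemma gives the moment bound. The entries of $S(x)$ are independent and centered, so
$$\|P(\cdot-h)-P\|_{L^1}\le\mathbb E|\langle S(x),h\rangle|\le B\|h\|.$$

(2) We have $g_\phi(u)=\int f_\phi(\langle x,\beta\rangle)P(x-u\beta)\,dx$. The first two derivatives of $P$ in the direction $\beta$ are
$$-\langle S,\beta\rangle P\qquad\text{and}\qquad\Big(\langle S,\beta\rangle^2-\sum_j\beta_j^2S'(x_j)\Big)P .$$
Their $L^1$ norms are at most $B$ and $2B^2$, which gives the claims.

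(3) Let $\tau_*$ and $u$ witness Assumption 3.2. Let $Q_0$ be the law of $y$, and $Q_u$ its law when $x$ is shifted by $u\beta$. By Cauchy–Schwarz and part (1), $Q_u(E)\le CQ_0(E)^{1/2}$. So there is $c_0>0$ such that $Q_0(E)\le c_0$ implies $|Q_u(E)-Q_0(E)|\le\Delta/2$.

In particular, the distribution function $F$ of $y$ has $F(\tau_*)>c_0$. Put $\tau'=\inf\{\tau:F(\tau)\ge F(\tau_*)-c_0\}$. Every $\tau\in[\tau',\tau_*]$ has $Q_0((\tau,\tau_*])\le c_0$ and is therefore good. This interval has probability $F(\tau_*)-F(\tau'-)\ge c_0$. ∎

### 8.2. Proof of Lemma 5.2

Let $\mathcal H$ be the class of $C^1$ functions $h:[0,\infty)\to[-1,1]$ such that $h(0)=0$, $|h'|\le B$, $h'$ is $2B^2$-Lipschitz, and $\max_{[0,1/\Delta]}|h|\ge\Delta/2$. By Arzelà–Ascoli, $\mathcal H$ is compact under locally uniform convergence of $h$ and $h'$. For a good threshold, $h(u)=g_\phi(\sigma u)-g_\phi(0)$ belongs to $\mathcal H$ for some sign $\sigma$.

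For $h\in\mathcal H$, define
$$\lambda_h(z)=h'(0)+(1-z)\Big(\int_0^1\frac{h(u)-h'(0)u}{u^{1+z}}\,du+\int_1^\infty\frac{h(u)}{u^{1+z}}\,du\Big).$$
This function is analytic for $0<\operatorname{Re}z<2$. For $\operatorname{Re}z<1$ it equals $(1-z)\int_0^\infty h(u)u^{-1-z}du$, so it extends $\lambda_{\phi,\sigma}$. It is bounded on $|z-1|\le1/2$, uniformly in $h$. By dominated convergence and Cauchy's formula, each $\lambda_h^{(j)}(1)$ is continuous in $h$.

If all these derivatives vanished, $\lambda_h$ would vanish on the line $\operatorname{Re}z=1/2$. The integrable function $t\mapsto h(e^t)e^{-t/2}$ would then have zero Fourier transform, which is impossible for $h\in\mathcal H$. The increasing open sets
$$\big\{h:\max_{0\le j<K}|\lambda_h^{(j)}(1)|>1/K\big\},\qquad K\ge1,$$
therefore cover $\mathcal H$. By compactness one of them equals $\mathcal H$, and we fix that $K$.

For $K\eta\le1/4$ and $1\le i\le K$, Taylor's theorem gives
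$$\lambda_h(1-i\eta)=\sum_{j<K}b_j\eta^ji^j+O(\eta^K),\qquad\max_{j<K}|b_j|\ge c .$$
The Vandermonde matrix $(i^j)$ is invertible, so $\max_i|\lambda_h(1-i\eta)|\ge c\eta^{K-1}-C\eta^K$. This is at least $\eta^K$ for small $\eta$. ∎

### 8.3. Proof of Lemma 5.3

Note that $a\ge3/4$ and $R^{1-a}\le e$. Put $\mathcal D=pS_{a,\sigma}$, so that $\int\mathcal D=0$. Since $p(t-\sigma r)/p(t)\ge e^{-Br}\ge1-\min(1,Br)$, we have $S_{a,\sigma}\ge-(B+1)$.

We claim that
$$|\mathcal D(t)|\le Cp(t)+C(1+|t|)^{-1-a}.\tag{5}$$
The range $r\le1$ contributes at most $Cp(t)$, because there $|p(t-\sigma r)-p(t)|\le Be^Brp(t)$ and $(1-a)\int_0^1r^{-a}dr=1$. It remains to bound $\int_1^\infty p(t-\sigma r)r^{-1-a}dr$, which is always at most one. For $|t|\ge2$, split the integral at $r=|t|/2$. This bounds it by
$$(|t|/2)^{-1-a}+\mathbb P(|x_1|\ge|t|/2)\le C|t|^{-1-a},$$
using Chebyshev's inequality. So (5) holds.

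By (5), the centering constant in $\psi$ is bounded, and hence $\psi\ge-C$. The lower bound on $p$ gives
$$\mathbb E\psi(x_1)^2\le\int_{-R}^R\frac{\mathcal D^2}{p}\le C+C\log^2R\int_0^R(1+t)^{\nu-2a-1}dt\le CR^{\nu-2}\log^3R .$$

By Lemma 2.1 and $\int\mathcal D=0$, the $j$th coordinate of the bias in (2) is
$$b_j=-\int_{|t|>R}\mathcal D(t)\big(\mathbb E[\phi(y)\mid x_j=t]-\mathbb E\phi(y)\big)\,dt .$$
The bracket is at most $\min\{1,\sqrt2B\beta_j(|t|+1)\}$ in absolute value. This is trivial if $\beta_j^2>1/2$. Otherwise, a change of $u$ in the index can be produced by a shift of norm at most $\sqrt2|u|$ in the other coordinates. Lemma 5.1(1) then shows that $t\mapsto\mathbb E[\phi(y)\mid x_j=t]$ is $\sqrt2B\beta_j$-Lipschitz, and we use $\mathbb E|x_j|\le1$.

Using $\min(1,v)\le\sqrt v$ and (5), we get
$$|b_j|\le C\sqrt{\beta_j}\,\big(R^{-3/2}+R^{1/2-a}\big)\le C\sqrt{\beta_j/R}.$$
Summing the squares proves (2). ∎

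### 8.4. Proof of Lemma 5.4

Put $Y=-\langle v,\psi(x)\rangle$. It is centered with $\mathbb EY^2\le V$, which gives the second moment bound.

Let $\psi\ge-C_2$, and choose the constant in $V$ so that $\mathbb E(\psi+C_2)^2\le V$. We have $e^{-u}\le1-u+u^2/2$ for $u\ge0$. Hence, for $\zeta\ge0$,
$$\mathbb Ee^{-\zeta\psi(x_1)}\le e^{\zeta C_2}\big(1-\zeta C_2+\zeta^2V/2\big)\le e^{\zeta^2V/2}.$$
If $v\ge0$, independence of the coordinates gives $\mathbb Ee^{\zeta Y}\le e^{\zeta^2V/2}$.

The multiplier $\phi=\phi(y)$ depends on $x$, but it takes values in $\{0,1\}$. So we have the pointwise bound
$$e^{\zeta\phi Y}-1-\zeta\phi Y\le e^{\zeta Y}-1-\zeta Y .$$
For $\zeta^2V\le1$, taking expectations gives
$$\mathbb Ee^{\zeta\phi Y}\le1+\zeta\mathbb E[\phi Y]+\zeta^2V\le\exp\big(\zeta\mathbb E[\phi Y]+\zeta^2V\big).$$
Chernoff's bound with $\zeta=t/(2V)$ finishes the proof. ∎

### 8.5. Proof of Lemma 5.5

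We drop the subscript $h$. We have
$$\nabla\Lambda=\Lambda\cdot\big(S(x)-S(x-h)\big),\qquad\nabla w=\frac{M^2}{(M+\Lambda)^2}\nabla\Lambda .$$
Thus $0\le w\le M$ and $\|\nabla w\|\le MB\|h\|$. The vector $S(x)$ has independent, bounded, centered entries, so the subgaussian bound follows.

Next, $WP=-\nabla(wP)$, and both $wP$ and its gradient are integrable. If $v\perp\beta$, then $f_\phi(\langle x,\beta\rangle)$ is constant on lines parallel to $v$, while $\partial_v(wP)$ integrates to zero on almost every such line. Hence $\mathbb E[\phi(y)W]=\gamma\beta$ for some $\gamma$.

With $\Lambda$ in place of $w$, the vector $W$ becomes $\Lambda\, S(x-h)$. A change of variables and Lemma 5.1(2) give
$$\mathbb E\big[\phi(y)\Lambda\langle S(x-h),\beta\rangle\big]=g_\phi'(\langle h,\beta\rangle).$$
Finally, $|w-\Lambda|\le\Lambda^2/M$ and $\|\nabla w-\nabla\Lambda\|\le2B\|h\|\Lambda^2/M$. By Cauchy–Schwarz and Lemma 5.1(1),
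$$|\gamma-g_\phi'(\langle h,\beta\rangle)|\le M^{-1}\,\mathbb E\big[\Lambda^2\big(|\langle S(x),\beta\rangle|+2B\|h\|\big)\big]\le C/M .\qquad∎$$

## 9. Proof of the technical lemmas of Section 5.2

### 9.1. Proof of Lemma 5.6

This is the pairwise correlation argument of Feldman et al. (2017).

A fixed word agrees in at least $\ell$ positions with at most a fraction $\binom k\ell N^{-\ell}\le k^{-\ell}$ of all words. Greedy selection therefore gives a code of $k^\ell$ words with pairwise $\rho<\ell/k$. For large $k$, the corresponding signals are more than $1$ apart.

Fix a query $q$. Since $L_w\ge1/3$, its mean $\mu_w$ under the signal $\beta_w$ satisfies
$$\mu_w(1-\mu_w)\ge\operatorname{Var}_wq\ge\operatorname{Var}_0q/3.$$
So the answer $\mathbb E_0q$ is invalid for $w$ only if $|\mathbb E_0(L_w-1)q|>\sqrt{\operatorname{Var}_0q/(3m)}$.

Suppose this happens for $j$ codewords. Sum these inequalities with suitable signs and apply Cauchy–Schwarz. Since $\chi(w,w)\le4$, we get
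$$\frac{j^2}{3m}\le4j+\frac{j^2}{6m},$$
and hence $j\le24m$.

Let the oracle answer $\mathbb E_0q$ whenever this is valid, and fix the algorithm's internal randomness. With $Q$ queries, all but $24mQ$ codewords produce the same transcript. The resulting output is within $1/2$ of at most one of their signals. Averaging over the randomness gives $24mQ+1\ge\frac23k^\ell$, which implies the claim. ∎

### 9.2. Proof of Lemma 5.7

Write $g(u)=\frac14\sin^D(u/D)=\sum_\omega c_\omega e^{i\omega u}$. The frequencies lie in $[-1,1]$, and $\sum|c_\omega|=1/4$. The law of $T=\langle x,\beta_w\rangle$ does not depend on $w$, and $|\mathbb Ee^{i\omega T}|\ge1-\omega^2/2\ge1/2$ at these frequencies. Define
$$f(t)=\sum_\omega\frac{c_\omega e^{i\omega t}}{\mathbb Ee^{i\omega T}} .$$
This function is real, it and all its derivatives are bounded by $1/2$, and $\mathbb Ef(T+u)=g(u)$.

Write the two indices as $U+Y$ and $U+Y'$, where $U$ is the contribution of the $\rho s$ shared coordinates. The three variables are independent, and $Y$ and $Y'$ have the same law. With $F(u)=\mathbb Ef(u+Y)$, the correlation to be bounded is $\mathbb EF(U)^2$. Also,
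$$\mathbb EF^{(l)}(U)=g^{(l)}(0)=0\qquad\text{for }0\le l<D.$$

Put $\bar U=\min(|U|,1)$ and $\kappa=(\mathbb E\bar U^{2D})^{1/(2D)}$. We use Taylor's theorem when $|U|\le1$ and the bound $|F^{(l)}|\le1/2$ otherwise. This gives
$$|F^{(l)}(U)-F^{(l)}(0)|\le\sum_{j=1}^{D-l-1}|F^{(l+j)}(0)|\,\bar U^j+\bar U^{D-l}.\tag{6}$$
Take expectations and use $\mathbb E\bar U^j\le\kappa^j$. Downward induction on $l$ then gives $|F^{(l)}(0)|\le C\kappa^{D-l}$. Inserting this in (6) with $l=0$ yields $\mathbb EF(U)^2\le C\kappa^{2D}$.

To bound $\kappa$, put $X_j=x_j\mathbf 1\{|x_j|\le\sqrt s\}/\sqrt s$ for the shared coordinates. Then $U=\sum X_j$ except with probability at most $B\rho s^{1-\nu/2}$. Moreover,
$$\Big|\sum\mathbb EX_j\Big|\le\rho,\qquad\sum\mathbb EX_j^2\le\rho,\qquad\sum\mathbb E|X_j|^{2D}\le C\rho s^{1-\nu/2},$$
where the last bound follows by integrating the tail. Rosenthal's inequality (Lemma 10.1) gives $\kappa^{2D}\le C(\rho^D+\rho s^{1-\nu/2})$. ∎

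### 9.3. Proof of Lemma 5.8

The idea that typical projections look like Gaussian scale mixtures goes back to Diaconis and Freedman (1984). We choose $A$ at random and show that (4) fails for a fixed pair with probability at most $2e^{-ck^2}$. A union bound over the $k^{4k}$ pairs then applies.

**Case 1.** Let $A$ consist of the first $kN$ columns of a uniformly random matrix in $SO(d)$. Since $\mathbb E|\langle x,v\rangle|\le\|v\|$, the first expectation in (4) is a $C$-Lipschitz function of that matrix. By Lemma 10.3, it is within $k^{-2}/2$ of its mean, except with probability $2e^{-cd/k^4}\le2e^{-ck^2}$.

For fixed $x$, the rotated vector has the law of $\|x\|\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_d)$. The length and direction of $\zeta$ are independent, and $\mathbb E\big|\|\zeta\|-\sqrt d\big|\le C$. Replacing the rotated vector by $r_x\zeta$ therefore changes each index by at most $Cr_x/\sqrt d$ in mean. Since $\mathbb Er_x\le1$, the mean over $A$ is within $C/\sqrt d\le k^{-2}/2$ of the second expectation in (4).

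**Case 2.** By Jensen's inequality we may assume $\nu\le3$. Put $b=\lceil k^{8/(\nu-2)}\rceil$ and $s=kb$, and require $d\ge(kNb)^2$. Let each column of $A$ be $b^{-1/2}$ times a sum of $b$ coordinate vectors, with all indices independent and uniform in $[d]$. With probability at least $1/2$ all indices are distinct, and then $A$ is a block matrix.

For fixed $w,w'$, the pair of indices has the form
$$s^{-1/2}\sum_{i\le I}x_{J_i}v_i,\qquad I\le2s,\qquad v_i\in\{(1,0),(0,1),(1,1)\},$$
where the $J_i$ are independent and uniform. The matrix $s^{-1}\sum v_iv_i^\top$ is the covariance of $(Z,Z')$. With independent standard normal $Z_i$, define
$$F_l=\mathbb E_{x,Z}\,\Xi_x\Big(s^{-1/2}\sum_{i\le l}x_{J_i}v_i+s^{-1/2}r_x\sum_{i>l}Z_iv_i\Big).$$
This depends only on $J_1,\dots,J_l$, and the left side of (4) is $|F_I-F_0|$.

Given $J_1,\dots,J_{l-1}$, we can write $F_l-F_{l-1}=\mathbb E_{x,Z}[h_x(x_{J_l})-h_x(r_xZ_l)]$, where $|h_x^{(i)}|\le Cs^{-i/2}$ for $i\le3$. The second-order Taylor remainder of $h_x$ at $t$ is at most
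$$C\min\big(t^2/s,\ |t|^3/s^{3/2}\big)\le C|t|^\nu s^{-\nu/2}.$$
Jensen's inequality gives $\mathbb Er_x^\nu\le\max_j\mathbb E|x_j|^\nu\le C$. Therefore
$$F_l-F_{l-1}=\mathbb E_x[h_x'(0)x_{J_l}]+\tfrac12\mathbb E_x[h_x''(0)(x_{J_l}^2-r_x^2)]+O(s^{-\nu/2}).$$

For the first term, $\mathbb Exx^\top\preceq I$ gives $\sum_j\big(\mathbb E_x[h_x'(0)x_j]\big)^2\le C/s$. The second term is $O(1/s)$, and its average over $J_l$ is exactly zero. Since $d\ge s^2$, each increment has

- absolute value at most $Cs^{-1/2}$;
- conditional mean at most $C\big((sd)^{-1/2}+s^{-\nu/2}\big)\le Cs^{-\nu/2}$ in absolute value;
- conditional second moment at most $Cs^{-2}$.

The total drift is thus at most $Cs^{1-\nu/2}\le Ck^{-4}\le k^{-2}/2$. By Freedman's inequality (Lemma 10.2) and $s\ge k^8$, the martingale part exceeds $k^{-2}/2$ in absolute value with probability at most
$$2\exp\big(-c\min(sk^{-4},\sqrt s\,k^{-2})\big)\le2e^{-ck^2}.$$
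For large $k$, the union bound leaves a failure probability below $1/2$. So a block matrix satisfying (4) exists. ∎

## 10. Tools from probability and analysis

**Lemma 10.1 (Rosenthal, 1970).** *For independent centered $X_i$ and $q\ge2$,*
$$\mathbb E\Big|\sum X_i\Big|^q\le C_q\Big(\big(\textstyle\sum\mathbb EX_i^2\big)^{q/2}+\sum\mathbb E|X_i|^q\Big).$$

**Lemma 10.2 (Freedman, 1975).** *Let $X_i$ be martingale differences with $|X_i|\le b$, whose conditional variances sum to at most $v$ almost surely. Then*
$$\mathbb P\Big(\Big|\sum X_i\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+bt)}\Big).$$

**Lemma 10.3 (see Meckes, 2019).** *Let $d\ge3$, and let $F:SO(d)\to\mathbb R$ be $L$-Lipschitz in the Frobenius norm. Under the uniform measure, $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp(-cdt^2/L^2)$.*

**Lemma 10.4 (Wiener, 1932).** *If the Fourier transform of $q\in L^1(\mathbb R)$ has no zeros, then the translates of $q$ span a dense subspace of $L^1(\mathbb R)$.*
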